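\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1~~}}

\begin{document}

\title{Limits of Treewidth Based Approximation in Cooperative Graph Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{Weighted Graph Game (WGG)} the $n$ agents are the vertices of a graph, and a coalition is worth the total weight of its internal edges. Bachrach, Kohli, Kolmogorov and Zadimoghaddam showed that the optimal coalition structure is hard to approximate within $n^{1-\epsilon}$, and gave a polynomial time $O(k^2)$-approximation for treewidth $k$. Dynamic programming finds the optimum in time $2^{O(k\log k)}n^{O(1)}$.

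We ask how far these bounds can be improved. Our main result is that, for every fixed $r$, 3SAT with $N$ clauses reduces in time $2^{N^{1-\Omega(1)}}$ to $r$-approximating WGGs of treewidth $O(N/\log N)$. Hence no constant factor approximation runs in time $2^{O(k)}n^{O(1)}$, unless 3SAT can be solved in time $2^{O(N/\log N)}$. In polynomial time one can achieve the ratio $O(n/\log n)$ and, given a tree decomposition, $O(1+k\log\log n/\log n)$. We show that the exponent of $\log n$ is optimal in both ratios, unless 3SAT can be solved in time $2^{N^{1-\Omega(1)}}$.
\end{abstract}

\section{Introduction}

Suppose that a group of agents must be split into teams, and that we know how much each pair gains or loses by working together. The best split is easy to find when the network of interactions is close to a tree, and the cost of the search grows quickly as the network becomes more tangled. We might then settle for half of the best possible utility, or for a hundredth of it. How much time does this concession save?

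This setting is the \emph{Weighted Graph Game (WGG)} model of Deng and Papadimitriou~\cite{DP}. Bachrach, Kohli, Kolmogorov and Zadimoghaddam~\cite{BKKZ} studied how well its optimal coalition structure can be approximated. They proved hardness within $n^{1-\epsilon}$ by a reduction from Independent Set, even for weights $\pm1$. For treewidth $k$ they described two algorithms. One is the exact dynamic program of~\cite{CS}, which lists the partitions of each bag and takes time $2^{O(k\log k)}n^{O(1)}$. The other takes polynomial time for all $k$ and has ratio $O(k^2)$. We study what lies between the two.

\emph{Our contribution}: We show that the exponent $k\log k$ of the exact algorithm is also a barrier for every constant ratio. For fixed $r$, we reduce 3SAT with $N$ clauses, in time $2^{N^{1-\Omega(1)}}$, to $r$-approximation on treewidth $O(N/\log N)$ (Theorem~\ref{thm:main}). On these games the dynamic program takes time $2^{O(N)}$, as exhaustive search does on the formula. An approximation in time $2^{O(k)}n^{O(1)}$ would solve 3SAT in time $2^{O(N/\log N)}$.

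A much simpler reduction handles large ratios. Unless 3SAT can be solved in time $2^{N^{1-\Omega(1)}}$, no polynomial time algorithm has ratio $n/\log^{1+\epsilon}n$ or $1+k/\log^{1+\epsilon}n$ (Theorem~\ref{thm:general}). Algorithms match both bounds up to the $\epsilon$, the second when a tree decomposition is given (Theorem~\ref{thm:alg}). A variant shows that the ratio $n^{1-\epsilon}$ is out of reach even on \emph{complete} graphs with weights $\pm1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:pm}). Even constant ratios were left open for this case in~\cite{Bull}.

As observed in~\cite{BKKZ}, the objective is an additive shift of the agreement objective of Correlation Clustering~\cite{BBC}. The shift matters here. Merging clusters at random into $\lceil1/\epsilon\rceil$ groups loses at most an $\epsilon$ fraction of the agreements in expectation, so that objective has an approximation scheme running in time $\lceil1/\epsilon\rceil^{O(k)}n^{O(1)}$.

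{\bf Preliminaries:}
Logarithms are binary and $[n]=\{1,\dots,n\}$.

\begin{definition}
A WGG is a graph whose vertices are called agents, with rational edge weights of either sign. The value $v(C)$ of a set $C$ of agents is the total weight of the edges inside $C$. A coalition structure is a partition of the agents, and its value is the sum of the values of its parts. The largest such value is denoted $\OPT$.
\end{definition}

Throughout, $\varphi$ is a 3CNF formula with $N$ clauses, and $N$ is sufficiently large. The \emph{weak hypothesis} says that for no $\epsilon>0$ can the satisfiability of $\varphi$ be decided in time $2^{O(N^{1-\epsilon})}$. A hypothesis of this kind is proposed in~\cite{SH} in place of the Exponential Time Hypothesis (ETH). We do not assume ETH anywhere.

\section{Approximating the Optimal Coalitional Structure}

We use the usual notion of approximation. The structure of singletons shows that $\OPT\ge0$.

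\begin{definition}
An $r$-approximation algorithm returns, for every WGG, a coalition structure of value at least $\OPT/r$.
\end{definition}

Such an algorithm distinguishes $\OPT\ge\tau$ from $\OPT<\tau/r$. Our lower bounds in terms of $k$ hold even if a tree decomposition of width $k$ is part of the input.

\subsection{Hardness Results for General Graphs}

The reductions in~\cite{BKKZ} never reward a coalition for containing a negative edge. We obtain a larger gap from negative edges that a good coalition must tolerate.

\begin{theorem}\label{thm:general}
Under the weak hypothesis, for every $\epsilon>0$ there is no polynomial time approximation algorithm with ratio $O(n/\log^{1+\epsilon}n)$, and none with ratio $O(1+k/\log^{1+\epsilon}n)$.
\end{theorem}

\begin{proof}
The quasilinear PCP theorem~\cite{BS,Dinur} maps $\varphi$ in polynomial time to a 3CNF formula with $N\log^{O(1)}N$ clauses. This formula is satisfiable if $\varphi$ is, and otherwise every assignment violates a constant fraction of its clauses. Apply the usual reduction to Independent Set. We get a graph on $M=N\log^{O(1)}N$ vertices, an integer $b=\Theta(M)$ and a constant $\gamma>0$. The independence number $a$ is at least $(1+\gamma)b$ if $\varphi$ is satisfiable, and at most $b$ otherwise.

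Take $t$ agents for each vertex, so $n=Mt$. Two agents \emph{clash} if their vertices are equal or adjacent. Clashing pairs get weight $1-b$, and all other pairs get weight $1$. If $\varphi$ is satisfiable, the agents of a maximum independent set form a coalition of value
\begin{equation}\label{eq:yes}
\binom{at}{2}-ba\binom t2\ \ge\ \frac{a(a-b)t^2}{2}\ =\ \Omega(n^2).
\end{equation}
Otherwise the clash graph has independence number at most $b$. By Tur\'an's theorem, any $s$ agents then contain at least $s^2/(2b)-s/2$ clashing pairs. Their value is at most $bs/2$, so $\OPT\le bn/2$. The two cases differ by a factor $\Omega(n/M)$.

Choose $t=2^{\lceil N^{1-\epsilon'}\rceil}$, where $\epsilon'>0$ and $(1-\epsilon')(1+\epsilon)>1$. Then $M=o(\log^{1+\epsilon}n)$. Since $k<n$, either algorithm would decide $\varphi$ in time $2^{O(N^{1-\epsilon'})}$.
\end{proof}

The treewidth need not be close to $n$. With a smaller $t$, and isolated agents added to keep $n$ unchanged, we get the gap $\Omega(k/M)$ on treewidth at most $k$, for every $k$ between $M$ and $n$. The construction also survives random rounding of its weights.

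\begin{theorem}\label{thm:pm}
Let $\epsilon>0$, and consider WGGs on complete graphs with weights $\pm1$. There is no polynomial time $n^{1-\epsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If the weak hypothesis holds for randomized algorithms, there is none with ratio $O(n/\log^{3+\epsilon}n)$.
\end{theorem}

\begin{proof}
Keep the notation above, and let $b'=(1+\gamma/2)b$ and $\theta=1/(b'-1)$. Clashing pairs get weight $-1$. The other pairs get independent weights $\pm1$ with mean $\theta$. The expected game is $\theta$ times the previous one, with $b'$ in place of $b$. By Hoeffding's inequality, the value of a set of $s$ agents deviates from its mean by more than $2s\sqrt{s\ln n}$ with probability at most $2n^{-4s}$. So with high probability no set does.

If $\varphi$ is satisfiable and $n\ge M^3$, then \eqref{eq:yes} gives $\OPT=\Omega(n^2/M)$. If $\varphi$ is unsatisfiable, any $s$ agents have value at most
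\[
s-\frac{\theta\gamma s^2}{4}+2s\sqrt{s\ln n}\ \le\ s\Big(1+\frac{4\ln n}{\theta\gamma}\Big),
\]
so $\OPT=O(nM\log n)$. The gap is $\Omega(n/(M^2\log n))$. For the first claim take $t$ to be a large fixed power of $M$. For the second take $t=2^{\lceil N^{1-\epsilon'}\rceil}$ with $\epsilon'$ small.
\end{proof}

\subsection{Hardness Results for Graphs of Small Treewidth}

We now state the main result.

\begin{theorem}\label{thm:main}
There are a constant $c>0$ and a deterministic algorithm that, given $\varphi$ and an integer $1\le r\le(\log N)^{1/32}$, outputs in time $2^{O(N^{1-c})}$ a number $\tau>0$ and a list of WGGs with the following properties.
\begin{itemize}
\item Each game has $N^{O(1)}$ agents and integer weights of magnitude $N^{O(1)}$. It comes with a path decomposition of width $O(r^{32}N/\log N)$.
\item If $\varphi$ is satisfiable, some game has $\OPT\ge\tau$. Otherwise every game has $\OPT<\tau/r$.
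\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
If some constant factor approximation runs in time $T(k)n^{O(1)}$ with $T$ nondecreasing, then 3SAT can be solved in time $T(O(N/\log N))\cdot2^{O(N^{1-c})}$. In particular, $T(k)=2^{o(k\log k)}$ gives time $2^{o(N)}$. Moreover:
\begin{itemize}
\item[(a)] Unless 3SAT can be solved in time $2^{O(N/\log N)}$, no constant factor approximation runs in time $2^{O(k)}n^{O(1)}$, or in polynomial time on all games of treewidth at most $\log n$.
\item[(b)] Unless 3SAT can be solved in time $2^{O(N/\sqrt{\log N})}$, no $O((\log k)^{1/64})$-approximation runs in time $2^{O(k)}n^{O(1)}$.
\end{itemize}
\end{corollary}

\begin{proof}
Run the algorithm on every game of the list. For treewidth at most $\log n$, first add isolated agents until $n\ge2^k$. For (b) take $r=\Theta((\log N)^{1/64})$.
\end{proof}

The idea is that $O(N/\log N)$ \emph{hub} agents can store $N$ bits by choosing among polynomially many coalitions. The difficulty is to check these bits. The value of a coalition depends only on its own members, so coalitions interact only by competing for agents. We let each coalition store a random part of a probabilistically checkable proof. We then attach small gadgets, in which coalitions that pairwise disagree all need the same group of agents.

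We use three building blocks, whose proofs are in the appendix. The first is a proof system of \emph{linear} total size. A quasilinear one would lose the factor $\log N$ that we are after. Its construction follows the approach of Ben-Sasson et al.~\cite{BKKMS}.

\begin{lemma}\label{lem:views}
Fix an integer $D\ge3$ and let $d=\binom D2$. There is a constant $\eta>0$ such that the following can be computed from $\varphi$ in time $2^{O(N^{2/D})}$: a set $\Pi$ of bit positions; $L=\Theta(N^{1-2/D})$ subsets of $\Pi$, called views, each of size $W=\Theta(N^{2/D})$; and for each view a circuit of size $O(W^3)$ that declares some of its assignments valid. Every position lies in exactly $d$ views, and:
\begin{itemize}
\item[(a)] If $\varphi$ is satisfiable, some assignment of $\Pi$ is valid on every view.
\item[(b)] Suppose that $\varphi$ is unsatisfiable and that some of the views are given valid assignments. Then at least $\eta|\Pi|$ positions are \emph{bad}, meaning that they lie in an unassigned view or receive two different values.
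\end{itemize}
\end{lemma}

The absolute constant $D$ is chosen below, and $\tilde O$ hides powers of $\log N$. For the rest of this subsection put
\[
\epsilon=\frac1{9r},\qquad \ell=\epsilon^{-3},\qquad q=\epsilon^{-4},\qquad \delta=\frac{\epsilon}{(\ell q)^2}=\epsilon^{15},
\]
and let $m$ be a prime between $\sqrt L/\log N$ and $2\sqrt L/\log N$.

We have $m$ \emph{tables}, indexed by $\Z_m$, and each consists of $m$ \emph{bundles}. A \emph{placement} puts $2R$ copies of every view into bundles. The mean load of a bundle is $\lambda=2RL/m^2$. Two copies \emph{meet} if their views intersect. A \emph{pattern} consists of a graph $\Gamma$ on the tables with at least $\delta m^2$ adjacent ordered pairs, and of exactly $\lceil\epsilon m\rceil$ \emph{marked} bundles in each table. A copy is marked if its bundle is. The second building block turns agreement between a few pairs of tables into global agreement.

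\begin{lemma}\label{lem:place}
For some $R=O(r^{31})$ one can find, in time $2^{\tilde O(L)}$, a placement with these properties.
\begin{itemize}
\item[(a)] Every bundle holds at most $2\lambda$ copies.
\item[(b)] For any two distinct tables, $\tilde O(W)$ copies in the second meet a copy in the first.
\item[(c)] For every pattern one can choose at most one marked copy of each view, its \emph{representative}, so that more than $(1-\eta)|\Pi|$ positions are linked.
\end{itemize}
Here a position is \emph{linked} if all views containing it have representatives and, for every ordered pair $S\ne S'$ of these views, some marked copy of $S$ lies in a table that is adjacent in $\Gamma$ to the tables of both representatives.
\end{lemma}

The third building block makes disagreeing parties compete for a resource. It is in the spirit of Feige's partition systems~\cite{FeigeSC}.

\begin{lemma}\label{lem:res}
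Suppose each $a\in[q]$ holds a tuple $y_a=(y_{ab})_{b\ne a}$ of $s$-bit strings. There is an explicit set of $(qs)^{O(1)}q^{2q^2}$ resources, with subsets $U_a(y_a)$, such that:
\begin{itemize}
\item[(a)] If $y_{ab}=y_{ba}$, then $U_a(y_a)$ and $U_b(y_b)$ are disjoint.
\item[(b)] If $\mathcal A\subseteq[q]$ and $y_{ab}\ne y_{ba}$ for all distinct $a,b\in\mathcal A$, then some resource lies in $U_a(y_a)$ for all $a\in\mathcal A$.
\end{itemize}
Whether a given resource lies in $U_a(y_a)$ is computed from $y_a$ by a circuit of size $(qs)^{O(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:views} and~\ref{lem:place}. We will declare some pairs of agents \emph{forbidden}. Such a pair gets a negative weight whose magnitude exceeds the total positive weight, and this overrides any other weight given to it. No coalition of an optimal structure contains a forbidden pair.

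\step{Hubs.}
Let $Q$ be a power of two with $N^{1/8}\le Q<2N^{1/8}$. Put $\kappa=\lceil2\lambda W/\log Q\rceil$ and $J=\kappa/\epsilon$. Then $J=\tilde O(W)$, so $J\le Q$ when $D>16$. Give each bundle $J$ \emph{cells}, meant to hold a word of the Reed--Solomon code over $\F_Q$ of length $J$ and dimension $\kappa$. Any $\kappa$ symbols determine a codeword. Its message has at least $2\lambda W$ bits, which we read as assignments to the copies in the bundle. Number the cells of each table by $z\in[B]$, where $B=mJ$.

Give the tables distinct polynomials over $\F_Q$ of degree at most three, which is possible as $m\le\sqrt N\le Q^4$. Map $[B]$ cyclically onto $\F_Q$, and let $g_i(z)$ be the value of the polynomial of table $i$ at the image of $z$. For $i\ne i'$ we have $g_i(z)=g_{i'}(z)$ for at most $3\lceil B/Q\rceil\le6B/Q$ values of $z$.

For each $z\in[B]$ create a \emph{pool} of $m$ agents, called hubs. Any two hubs of a pool are a forbidden pair. Each hub carries a \emph{tag} and a \emph{symbol}, both in $\F_Q$. Our list has one game for each way of choosing the multisets of (tag, symbol) pairs in the pools. Its length is at most $(m+1)^{Q^2B}=2^{O(N^{7/8}\log N)}$.

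A hub of pool $z$ \emph{serves} table $i$ if its tag is $g_i(z)$. We regard its symbol as a proposal for cell $z$ of that table. Let $p_i(C)$ be the number of hubs in $C$ that serve $i$, divided by $B$. If $C$ has no forbidden pair, then $p_i(C)\le1$.

\step{Circuits.}
There is one gadget for each $(i_0,\sigma)\in\Z_m^2$ with $\sigma\ne0$. It has $q$ \emph{slots}, and slot $a\in[q]$ belongs to table $i_a=i_0+a\sigma$. For $a\ne b$, the pair $(i_a,i_b)$ in a random gadget is a uniformly random pair of distinct tables.

Fix a gadget. A bundle of $i_a$ is \emph{relevant} if one of its copies meets a copy in some $i_b$ with $b\ne a$. Slot $a$ has a Boolean circuit of fan-in two, whose inputs are the bits of the cells of its relevant bundles. The circuit accepts if each of these bundles holds a codeword, and the encoded assignments are all valid and agree with each other on common positions.

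For each $b\ne a$, the circuit also computes the string $y_{ab}$ of values of the positions that occur in both $i_a$ and $i_b$. These are listed in a fixed order of $\Pi$ and padded with zeros to length $s=\tilde O(W^2)$, using Lemma~\ref{lem:place}(b). Finally, for each resource $\rho$ of Lemma~\ref{lem:res}, the circuit has a gate that equals $1$ exactly when $\rho\in U_a(y_a)$.

\step{Gadgets.}
A gadget has two kinds of \emph{demands}, each with its own \emph{options}.
\begin{itemize}
\item Each gate of circuit $a$, including each input, is a demand of slot $a$. Its options are the at most four consistent assignments to the gate and its predecessors. The accepting gate must get the value $1$.
\item Each resource $\rho$ is a demand of all $q$ slots. It has one \emph{shared} option. For each $a$, it also has an option that assigns $0$ to the gate for $\rho$ in circuit $a$.
\end{itemize}
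Let $\Lambda$ be the largest number of demands in a gadget, and put $K=3\Lambda/\epsilon$ and $t=Kq^3$. Create $t$ agents for each slot and $t$ agents for each option. The following pairs are forbidden:
\begin{itemize}
\item[(F1)] agents of two options that give different values to some gate;
\item[(F2)] an agent of an option that assigns values in circuit $a$, and one of the $t$ agents of a slot $b\ne a$;
\item[(F3)] an agent of an option that sets an input bit of cell $z$ in circuit $a$, and a hub of pool $z$ that serves $i_a$ and whose symbol contradicts that bit.
\end{itemize}

Join each agent of slot $a$ to each hub serving $i_a$ with weight $K/B$. For each demand $\Delta$, give the sign $+1$ to the agents of its slots and $-1$ to the agents of its options. To the weight of every pair of these agents add $-2$ times the product of their signs. If $C$ contains $X_\Delta(C)$ agents of sign $+1$ and $Z_\Delta(C)$ of sign $-1$, then $\Delta$ contributes
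\[
X_\Delta(C)+Z_\Delta(C)-\big(X_\Delta(C)-Z_\Delta(C)\big)^2
\]
to $v(C)$. Let $X_a(C)$ count the agents of slot $a$ in $C$. The value of a structure without forbidden pairs is then the sum, over all gadgets, of
\begin{equation}\label{eq:gadget}
K\sum_{a}\sum_C X_a(C)\,p_{i_a}(C)\ +\ \Phi\ -\ \sum_\Delta\sum_C\big(X_\Delta(C)-Z_\Delta(C)\big)^2 .
\end{equation}
Here $\Phi=\sum_\Delta\sum_C(X_\Delta(C)+Z_\Delta(C))\le3qt\Lambda=\epsilon Kqt$, and the first term is at most $Kqt$.

\step{Size and width.}
We have $q^{2q^2}=N^{o(1)}$. So $\Lambda$, and with it the number of agents of a gadget, is at most $W^{O(1)}N^{o(1)}$, where the exponent of $W$ does not depend on $D$. Fix $D>16$ so large that a gadget has at most $\sqrt N$ agents. The number of hubs is
\[
m^2J=O\Big(\frac{RLW}{\epsilon\log N}\Big)=O\Big(\frac{r^{32}N}{\log N}\Big).
\]
No edge joins two gadgets, so the bags consisting of all hubs and one gadget form a path decomposition of the required width. The total time is $2^{O(N^{1-c})}$ for some $c>0$. We set $\tau=m(m-1)Kqt$. At the end, all weights and $\tau$ are multiplied by $B$ to make them integers.

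\step{The satisfiable case.}
Take the assignment of Lemma~\ref{lem:views}(a) and fill every bundle with a codeword encoding it. Choose the game in which pool $z$ has, for each table $i$, a hub with tag $g_i(z)$ and the symbol in cell $z$ of $i$. Put these $B$ hubs in a coalition $C_i$.

In each gadget with $i_a=i$, add to $C_i$ the agents of slot $a$ and of the gate options that match the run of circuit $a$. For each resource $\rho$, add the agents of the shared option if $\rho\in U_a(y_a)$, and those of its option for $a$ otherwise. Since $y_{ab}=y_{ba}$ for all $a\ne b$, no shared option is claimed twice, by Lemma~\ref{lem:res}(a). All other agents are singletons.

No $C_i$ contains a forbidden pair. Also $p_i(C_i)=1$, and $X_\Delta(C_i)=Z_\Delta(C_i)$ for every $\Delta$. So each gadget contributes at least $Kqt$, and $\OPT\ge\tau$.

\step{The unsatisfiable case: few tables have many candidates.}
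Take an optimal structure of any game in the list. Call a coalition $C$ a \emph{candidate} for table $i$ if $p_i(C)\ge2\epsilon$. A coalition is a candidate for fewer than $1/\epsilon$ tables. Otherwise, by inclusion and exclusion, it would have at least $2B-\epsilon^{-2}\cdot6B/Q>B$ hubs. At most $m/(2\epsilon)$ coalitions have $2\epsilon B$ hubs or more. Hence there are at most $m/\epsilon^2$ pairs of a table and a candidate for it. Call a table \emph{crowded} if it has more than $\ell$ candidates. At most $\epsilon m$ tables are crowded.

\step{Few pairs of tables agree.}
A candidate $C$ for $i$ \emph{knows} a bundle of $i$ if it contains hubs serving $i$ for at least $\kappa=\epsilon J$ cells of that bundle. Since $p_i(C)\ge2\epsilon$, it knows at least $\lceil\epsilon m\rceil$ bundles. In a known bundle the first $\kappa$ proposed symbols determine a codeword, and hence an assignment to each copy there. Candidates for two distinct tables are \emph{compatible} if, whenever a copy known to the first meets a copy known to the second, both assignments are valid and they agree on the common positions. The two candidates may be the same coalition.

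We claim that fewer than $\delta\ell^2m^2$ ordered pairs of uncrowded tables have compatible candidates. Suppose not, and pick a random candidate for each uncrowded table that has one. For some outcome, at least $\delta m^2$ ordered pairs of the picked candidates are compatible. Let $\Gamma$ be the graph of these pairs. Mark $\lceil\epsilon m\rceil$ known bundles in each table with a picked candidate. The other tables are isolated in $\Gamma$, and we mark their bundles arbitrarily.

Apply Lemma~\ref{lem:place}(c), and give each view the assignment of its representative whenever this is defined and valid. Let a linked position lie in views $S\ne S'$. The marked copy of $S$ in a common neighbor meets both representatives. By compatibility, both have valid assignments and agree with this copy at the position. So no linked position is bad. This contradicts Lemma~\ref{lem:views}(b) and proves the claim.

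Call a gadget \emph{good} if no two of its uncrowded tables have compatible candidates. By the claim, the fraction of gadgets that are not good is at most $\binom q2\delta\ell^2\frac m{m-1}\le\epsilon$.

\step{Good gadgets earn little.}
We show that a good gadget with $u$ crowded tables contributes at most $Kt(u+6\epsilon q)$. If $|X_\Delta(C)-Z_\Delta(C)|\ge t/q$ for some $\Delta$ and $C$, then its square is at least $Kqt$, and \eqref{eq:gadget} is at most $\Phi$. So assume that
\begin{equation}\label{eq:close}
|X_\Delta(C)-Z_\Delta(C)|<t/q\qquad\text{for all $\Delta$ and $C$.}
\end{equation}
For each slot $a$ whose table is uncrowded and has a candidate, let $C_a$ be a candidate maximizing $x_a=X_a(C_a)$. Let $\mathcal A$ be the set of these slots with $x_a\ge t/q$.

Let $a\in\mathcal A$. By \eqref{eq:close}, $C_a$ contains an agent of some option of every gate of circuit $a$. By (F1), these options form an accepting run. By (F3), its input on every relevant bundle known to $C_a$ is the codeword determined by $C_a$. Let $y_a$ be the tuple computed in this run. If $y_{ab}=y_{ba}$ for distinct $a,b\in\mathcal A$, then $C_a$ and $C_b$ are compatible, which is impossible in a good gadget. So Lemma~\ref{lem:res}(b) gives a resource $\rho$ that lies in $U_a(y_a)$ for all $a\in\mathcal A$.

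For $a\in\mathcal A$, rule (F1) keeps the option of $\rho$ for $a$ out of $C_a$, and (F2) keeps out its options for the other slots. Thus $Z_\rho(C_a)$ counts only agents of the shared option, of which there are $t$ in all. Summing \eqref{eq:close} for $\rho$ over the distinct coalitions among these $C_a$ gives $\sum_{a\in\mathcal A}x_a\le2t$. Including the slots outside $\mathcal A$, we get $\sum_a x_a\le3t$.

We can now bound the first term of \eqref{eq:gadget}. Crowded tables contribute at most $Ktu$. The candidates of uncrowded tables contribute at most $3K\ell t=3\epsilon Kqt$. Coalitions that are not candidates for the table in question contribute at most $2\epsilon Kqt$. Adding $\Phi$ gives the claimed bound.

\medskip
The mean of $u$ over all gadgets is at most $\epsilon q$, and a gadget that is not good contributes at most $Kqt+\Phi$. The mean contribution of a gadget is therefore at most $8\epsilon Kqt$. Hence $\OPT\le8\epsilon\tau<\tau/r$.
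\end{proof}

\subsection{Nearly Matching Approximations}

For comparison we give upper bounds. They adapt the partitioning method of Czumaj et al.~\cite{CHLN}. Since weights can be negative, we make sure that every edge survives with exactly the same probability.

\begin{theorem}\label{thm:alg}
Given a tree decomposition of width $k$ and an integer $2\le s\le k+1$, one can compute a $\frac{4(k+1)}{s-1}$-approximation in time $s^{O(s)}n^{O(1)}$. In particular, the ratio $O(\log k)$ is achievable in time $2^{O(k)}n^{O(1)}$, and $O(1+k\log\log n/\log n)$ in polynomial time. On general graphs the ratio $O(n/\log n)$ is achievable in polynomial time.
\end{theorem}

\begin{proof}
Let $P$ be a prime with $k+1\le P\le2(k+1)$. Color the agents by elements of $\Z_P$ so that the colors in each bag are distinct. Split $\Z_P$ into intervals of length $s$, the last possibly shorter. Apply a random invertible affine map to the colors, and group the agents by the interval containing their new color.

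The endpoints of an edge receive a uniformly random pair of distinct colors. So every edge lies inside a group with the same probability $\pi\ge(s-1)/(2P)$. Refining an optimal structure by the groups gives expected value $\pi\cdot\OPT$. Each group has treewidth less than $s$, and can be solved exactly in time $s^{O(s)}n^{O(1)}$~\cite{CS,VPJ}. We try all affine maps and keep the best result.

The special cases take $s$ of order $k/\log k$ and $\min\{k,\log n/\log\log n\}$. On general graphs use a single bag and $s=\Theta(\log n)$, and solve each group by dynamic programming over subsets in time $3^sn^{O(1)}$.
\end{proof}

\section{Conclusions and Related Work}

We examined how much time approximation can save in WGGs. Polynomial time suffices to find the exact optimum up to treewidth $O(\log n/\log\log n)$. At treewidth $\log n$ it does not suffice for any constant ratio, unless 3SAT can be solved in time $2^{O(N/\log N)}$. This assumption is stronger than the weak hypothesis, which is too coarse to see a factor $\log k$ in an exponent. Theorem~\ref{thm:main} itself needs no assumption.

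Finding the optimal coalition structure of a WGG is the same as maximizing welfare in an additively separable hedonic game. Hardness within $n^{1-\epsilon}$ under $\mathrm P\ne\mathrm{NP}$ appears in~\cite{FKV,Bull}. The reduction of~\cite{BKKZ} also transfers the finer bounds known for Independent Set. These include the ratio $n/2^{(\log n)^{3/4+\epsilon}}$ of~\cite{KP}, which assumes that NP has no randomized quasipolynomial time algorithms, and the tradeoffs between time and ratio discussed in~\cite{BCLNN,CFHKNO}. That route cannot give Theorem~\ref{thm:general} or Corollary~\ref{cor:main}(a), because Independent Set has an $O(n(\log\log n)^2/\log^3n)$-approximation~\cite{FeigeCl} and can be solved in time $2^{O(k)}n^{O(1)}$.

Lower bounds with exponent $k\log k$ for exact algorithms were developed under ETH by Lokshtanov, Marx and Saurabh~\cite{LMS}. The closest to ours is the bound of Bergougnoux et al.~\cite{BBBK} for Multiway Cut with $O(k)$ terminals. It carries over to the exact solution of WGGs if the terminals are joined by forbidden pairs, but it does not address approximation.

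Several ideas in our main reduction come from earlier work. Testing agreement between random sets of constraints was used by Dinur and Manurangsi~\cite{DM}. Our analysis of it uses dependent random choice~\cite{FS}. Packing logarithmically many bits into a vertex and guessing the multiplicities follows Cygan et al.~\cite{Cygan}. The test for vanishing on a subcube in Lemma~\ref{lem:views} is a tensor version of the one in~\cite{BS}.

Some questions remain. Under the assumption of Corollary~\ref{cor:main}(b), the best ratio in time $2^{O(k)}n^{O(1)}$ lies between $(\log k)^{1/64}$ and $O(\log k)$. Is it $\Theta(\log k)$? Does Theorem~\ref{thm:main} hold for weights $\pm1$? Finally, how do time and ratio trade off on $K_h$-minor free graphs when $h$ grows with $n$?

\section{Appendix: Detailed Proofs}

For a linear code $A\subseteq\F^H$, the tensor power $A^{\otimes j}$ consists of the arrays $[H]^j\to\F$ all of whose axis-parallel lines lie in $A$. If $A$ has relative distance $\zeta$, then $A^{\otimes j}$ has relative distance $\zeta^j$. We use three known facts.

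\step{Routing~\cite{Benes}.}
Every permutation of $[h]^D$ is a composition of $2D-1$ permutations, each of which changes only one fixed coordinate. They can be found in polynomial time by bipartite edge coloring.

\step{Codes~\cite{GS}.}
Let $\F=\F_{2^{14}}$. For every $h$ there are $H=O(h)$ and linear codes $A\subseteq A'\subseteq\F^H$ such that:
\begin{itemize}
\item $A$ contains the all-ones word, and there is a linear map $E:\F^h\to A$ for which $E(x)$ begins with $x$;
\item the coordinatewise product of any four words of $A$ lies in $A'$, and $A'$ has relative distance at least $1/2$.
\end{itemize}
Indeed, the tower of~\cite{GS} contains a curve with at least $H+1$ rational points and genus $g\le H/100$, where $10h\le H=O(h)$. Fix one point, and take the functions whose only pole is there, of order at most $h+g$ for $A$ and at most $4(h+g)$ for $A'$. Evaluate them at $H$ other points. Then $\dim A\ge h$, and we list $h$ independent coordinates first. Codes with these properties can be found by exhaustive search in time $2^{O(h^2)}$.

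\step{Testing~\cite[Theorem 3.2]{Vid}.}
Let $A$ be any linear code of relative distance $\zeta$, and let $j\ge3$. If an array has relative distance $\xi$ from $A^{\otimes j}$, then its restriction to a random axis-parallel hyperplane has expected relative distance at least $\xi\zeta^j/(2j^2)$ from $A^{\otimes(j-1)}$. By iteration, for fixed $D$ and $\zeta\ge1/2$, the relative distance from $A^{\otimes D}$ is at most a constant times the mean relative distance of the axis-parallel planes from $A^{\otimes2}$.

\begin{proof}[Proof of Lemma~\ref{lem:views}]
Constants in this proof may depend on $D$. Let $h$ be the least multiple of $3$ with $h^D\ge3N$. Place the $3N$ literal occurrences at distinct points of $[h]^D$, with those of each clause on one axis-parallel line. Let $\pi$ permute the occurrences of each variable cyclically and fix the unused points. Write $\pi=\pi_{2D-1}\circ\dots\circ\pi_1$ by the routing fact.

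Take unknowns $x_j(p)\in\F$ for $p\in[h]^D$ and $j$ modulo $2D-1$. Impose the equations
\[
x_j(\pi_j(p))=x_{j-1}(p)\quad(1\le j\le2D-1),\qquad x_0(p)^2=x_0(p).
\]
For each clause add the cubic equation in $x_0$ saying that one of its literals is true. This system is solvable exactly when $\varphi$ is satisfiable.

Each equation involves only one axis-parallel line, and we can assign at most $(2D+1)h$ equations to each line. After padding with trivial equations, write them as $f_{e,z,\mu,u}=0$. Here $e\in[D]$ is a direction, $z\in[h]^{D-1}$ is a line in that direction, $\mu\in[2D+1]$ and $u\in[h]$. Each $f_{e,z,\mu,u}$ is a polynomial of degree at most three in $(2D-1)h$ variables, indexed by $j$ and by the place along the line. Each of its coefficients is a function of $z$. Extend this function to a word of $A^{\otimes(D-1)}$ by applying $E$ along every axis. This defines $f_{e,z,\mu,u}$ for all $z\in[H]^{D-1}$.

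\step{The proof string.}
It consists of arrays $X_j$, and $Y_{e,\mu,e'}$ for $e'\ne e$, from $[H]^D$ to $\F$. Write $(z,u)$ for the $u$-th point of the line $z$ in direction $e$. Let $T_{e,\mu,u}(z)$ be the value of $f_{e,z,\mu,u}$ on the entries of the arrays $X_j$ at the first $h$ points of $z$. We require:
\begin{itemize}
\item[(i)] every $X_j$ lies in $A^{\otimes D}$, and every $Y_{e,\mu,e'}$ lies in $(A')^{\otimes D}$;
\item[(ii)] $Y_{e,\mu,e'}$ vanishes at the first $h$ points of every line in direction $e'$;
\item[(iii)] $\sum_{e'\ne e}Y_{e,\mu,e'}(z,u)=T_{e,\mu,u}(z)$ for every $e$, every line $z$ in direction $e$, every $\mu$ and every $u\in[h]$.
\end{itemize}
Under (i), each $T_{e,\mu,u}$ is a sum of products of at most four words of $A^{\otimes(D-1)}$, so it lies in $(A')^{\otimes(D-1)}$.

Such arrays exist if and only if $\varphi$ is satisfiable. In one direction, (ii) and (iii) give $T_{e,\mu,u}(z)=0$ for $z\in[h]^{D-1}$, so the restrictions of the $X_j$ to $[h]^D$ solve the system.

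Conversely, extend a solution to arrays $X_j$ using $E$. Then $T_{e,\mu,u}$ vanishes on $[h]^{D-1}$. Write $A'=A_0\oplus A_1$, where $A_0$ consists of the words that vanish on $[h]$. Restriction to $[h]$ is injective on $A_1$, so restriction to $[h]^{D-1}$ is injective on $A_1^{\otimes(D-1)}$. Thus $T_{e,\mu,u}$ has no component in $A_1^{\otimes(D-1)}$. It is therefore a sum, over $e'\ne e$, of words $T^{e'}_{e,\mu,u}\in(A')^{\otimes(D-1)}$ that vanish whenever coordinate $e'$ lies in $[h]$. Define $Y_{e,\mu,e'}$ on the line $z$ in direction $e$ as $E\big((T^{e'}_{e,\mu,u}(z))_{u\in[h]}\big)$. Conditions (i)--(iii) follow from the linearity of $E$.

\step{The views.}
Let $\Pi$ be the set of bits of all the arrays. A view consists of the bits on one axis-parallel plane. Its assignment is valid if conditions (i)--(iii) hold on all lines in that plane. There are $L=dH^{D-2}$ views of size $\Theta(H^2)$, and each position lies in $d$ of them. Validity amounts to $O(H^2)$ equations of degree at most three, each in $O(H)$ variables, so it has a circuit of size $O(W^3)$. Part (a) has been shown above.

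For (b), suppose that fewer than $\eta|\Pi|$ positions are bad. Then an $O(\eta)$ fraction of the points of $[H]^D$ carry a bad position; call these points bad. Define arrays by the common values at the other points, and arbitrarily at bad points. On any plane, the relative distance of an array from its two-dimensional code is at most the fraction of bad points in that plane. By the testing fact, each array is $O(\eta)$-close to a codeword of the kind required in (i).

In all but an $O(\eta)$ fraction of the planes, fewer than a quarter of the points are bad or have an array differing from its codeword. Such a plane is assigned. Its assignment equals the restriction of the codewords, because $(A')^{\otimes2}$ has relative distance at least $1/4$. So the codewords satisfy (ii) and (iii) on all but an $O(\eta)$ fraction of the lines in each direction.

Fix all indices other than the line. Each of these conditions then says that a certain word of $(A')^{\otimes(D-1)}$ vanishes at that line. This code has relative distance at least $2^{1-D}$, so for small $\eta$ the word is zero. Then (i)--(iii) hold everywhere, and $\varphi$ is satisfiable.
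\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
Place all copies independently and uniformly at random. As $\lambda\ge\frac12\log^2N$, property (a) holds with high probability by the Chernoff bound.

For (b), condition on the set of copies in the first table. We may assume that there are at most $2\lambda m$ of them, since otherwise (a) fails. They meet at most $2\lambda m\cdot Wd\cdot2R$ copies outside that table. Each of those lands in the second table independently with probability $1/(m-1)$. By the Chernoff bound, at most $16\lambda WdR=\tilde O(W)$ do so, except with probability $e^{-\Omega(W)}$. A union bound over the pairs of tables gives (b).

For (c), fix a pattern, and put $\theta=\eta/(6d^2)$ and $\beta=\theta\delta^2/2$. Call an ordered pair of tables, possibly equal, \emph{poor} if they have fewer than $\beta m$ common neighbors. Let $I$ be the neighborhood of a random table, and let $\nu$ count the poor pairs in $I^2$. Then $\mathbb E|I|^2\ge\delta^2m^2$ and $\mathbb E\nu\le\beta m^2$. Fix an outcome with $|I|^2-\nu/\theta\ge\delta^2m^2/2$. It has $|I|\ge\delta m/2$ and $\nu\le\theta|I|^2$, and it depends only on the pattern.

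Among the first $R$ copies of a view, let the representative be the first one that lies in a marked bundle of a table in $I$. It is missing with probability at most $e^{-\epsilon\delta R/2}$. Given that two distinct views $S,S'$ have representatives, their tables are independent and uniform in $I$. They form a poor pair with probability at most $\theta$. If they do not, the last $R$ copies of $S$ all miss the marked bundles of the common neighbors with probability at most $e^{-\epsilon\beta R}$. So a position fails to be linked with probability at most
\[
d\,e^{-\epsilon\delta R/2}+d^2\theta+d^2e^{-\epsilon\beta R}\ \le\ \eta/2,
\]
for a suitable $R=O(1/(\epsilon\delta^2))=O(r^{31})$.

Moving all the copies of one view changes the fraction of linked positions by at most $W/|\Pi|=d/L$. By McDiarmid's inequality, (c) fails for the fixed pattern with probability at most $\exp(-\eta^2L/(2d^2))$. There are at most $2^{2m^2}=2^{o(L)}$ patterns, so with high probability (c) holds for all of them.

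A suitable placement therefore exists. We find one by trying all $m^{4RL}$ placements, all patterns, and all $(2R+1)^L$ choices of representatives. This takes time $2^{\tilde O(L)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
Read strings as integers. Following~\cite{FKS}, consider the hash functions $\psi(y)=(\alpha y\bmod P)\bmod q^2$, where $P$ is one of the first $q^2s$ primes and $1\le\alpha<P$. There are $(qs)^{O(1)}$ of them.

Given at most $\binom q2$ pairs of distinct strings, some $\psi$ separates every pair. Indeed, the product of the differences has fewer than $q^2s$ prime factors, so some $P$ divides no difference. For this $P$, a collision of $y$ and $y'$ requires $\alpha(y-y')$ to be congruent modulo $P$ to a nonzero multiple of $q^2$ of magnitude less than $P$. For a random $\alpha$ this has probability at most $2/q^2$, and $\binom q2\cdot2/q^2<1$.

A resource is a function $\psi$ together with numbers $\rho_{ab}\in\{0,\dots,q^2-1\}$, for all $a\ne b$, such that $\rho_{ab}\ne\rho_{ba}$. It lies in $U_a(y_a)$ if $\psi(y_{ab})=\rho_{ab}$ for all $b\ne a$. Part (a) and the size bounds are immediate. For (b), choose $\psi$ separating $y_{ab}$ from $y_{ba}$ for all distinct $a,b\in\mathcal A$. Set $\rho_{ab}=\psi(y_{ab})$ for $a\in\mathcal A$, and choose the remaining numbers so that $\rho_{ab}\ne\rho_{ba}$.
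\end{proof}

\end{document}
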